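# A randomised algorithm below $3^m$ for skeptical Hamming-loss inferences and ternary integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the cost of listing all maximal predictions of a multi-label problem with $m$ labels under the Hamming loss, when uncertainty is an arbitrary closed convex set of distributions. The exact procedure of Carranza Alarcón and Destercke examines $3^m-1$ lower expectations. We show that the base 3 is not optimal, provided that each lower expectation comes with the label marginals of a distribution attaining it, written as rationals of at most $b$ bits. Counting such an evaluation as one step, we give a randomised algorithm whose total running time is $(3-10^{-8})^m\,\mathrm{poly}(m,b)$. Its output always contains every maximal prediction, and it is exact with probability at least $1-2^{-m}$. The same method solves integer linear programs with $n$ variables in $\{-1,0,1\}$ and any number of constraints, in randomised time $(3-10^{-8})^n$ times a polynomial in the input length. The gain is exponential, but far too small to be of practical use.

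**Keywords:** multi-label, maximality, imprecise probabilities, exact exponential algorithms, integer programming

## 1. Introduction

A multi-label classifier has to decide which of $m$ labels apply to an instance, and therefore chooses among $2^m$ answers. When data are scarce, one may prefer to describe the instance by a set of distributions and to keep every answer that this set cannot rule out [3, 11]. The usual way of doing so is *maximality* [17]: an answer is discarded when some other answer has a smaller expected loss under every distribution of the set.

Comparing all pairs of answers takes about $4^m$ tests. For the Hamming loss, Carranza Alarcón and Destercke [8] observed that a comparison depends only on the difference of the two answers, which leaves $3^m-1$ tests. They also report that they could not lower this complexity significantly for general sets of distributions.

There is a good reason for this difficulty. The differences that pass the test are the points of $\{-1,0,1\}^m$ satisfying one linear inequality per distribution. Finding them is thus an integer programming problem with an unlimited number of constraints. For two-valued variables, exhaustive search is believed to be essentially optimal for such problems. Our goal is to show that it is not optimal for three-valued ones. Our contributions are the following:

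1. a randomised algorithm that computes the maximal set under the Hamming loss in time $(3-10^{-8})^m$, up to polynomial factors, for any closed credal set whose lower expectations come with the rational marginals of a minimiser (Theorem 1);
2. a randomised search procedure that finds the undefeated vertex of a tournament on the Boolean cube exponentially faster than enumeration, when each match is decided by a hyperplane attached to the midpoint of the two players (Proposition 2);
3. a randomised algorithm for convex integer programs over a box, given by separation and subgradient oracles, which improves on enumeration by a constant factor for each variable having at least three values (Theorem 3).

The use of midpoints of integer points goes back to Doignon, Bell and Scarf [12, 7, 16]. Building on it, Basu and Oertel [6] showed that about $2^n$ separation queries suffice for convex integer programs; see also [5]. These bounds count queries only, not the time needed to choose them.

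Regarding time, exponential savings over enumeration are known when the number of constraints is linear in the number of variables [13]. For 0-1 programs with polynomially many constraints, the known savings are subexponential [19]. Lattice methods [10, 15] and a recent $2^{O(n)}$ algorithm [4] address large ranges, but bounds of that form do not by themselves decide the case of three values. We know of no earlier algorithm with a base below 3 for either of our two problems.

Our search procedure borrows two known ideas. The first is Valiant's detection of an outlier by summing over groups and multiplying matrices [18]. The second is the replacement of threshold functions by random low-degree polynomials, as in Alman and Williams [2] and Alman, Chan and Williams [1]. What makes them applicable here is a least-squares alternative (Lemma 3), which turns the undefeated vertex into an outlier of a score that is *linear* in the outcomes of the matches.

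Section 2 fixes the notation and the model of computation. Section 3 presents the main result and the algorithms, and Section 4 turns to integer programs. Proofs are gathered in Appendix A.

## 2. Preliminaries

### 2.1. Multi-label predictions and gains

Let $\mathcal Y=\{0,1\}^m$, and let $\ell_H(\hat y,y)$ be the number of labels on which $\hat y$ and $y$ differ. To a distribution $P$ on $\mathcal Y$ we attach its *gain vector*
$$\mu_P=\big(2P(Y_i=1)-1\big)_{i\le m}.$$
Since $\mathbb E_P\,\ell_H(y,\cdot)=\sum_iP(Y_i=1)-\mu_P\cdot y$, we have
$$\mathbb E_P\big[\ell_H(y',\cdot)-\ell_H(y,\cdot)\big]=\mu_P\cdot(y-y').\tag{1}$$

The *support* of a vector is the set of its non-zero coordinates. For vectors $z,s$ with entries in $\{-1,0,1\}$, we write $z\sqsubseteq s$ when $z$ is obtained from $s$ by setting some coordinates to zero, possibly none.

### 2.2. Maximality with sets of distributions

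**Decision rule.** Let $\mathcal P$ be a credal set, that is, a non-empty closed convex set of distributions on $\mathcal Y$. Put
$$h(s)=\min_{P\in\mathcal P}\mu_P\cdot s .$$
By (1), $h(y-y')$ is the lower expectation of the loss saved by predicting $y$ rather than $y'$.

**Definition 1.** A prediction $y'$ is *maximal* if there is no $y\in\mathcal Y$ with $h(y-y')>0$. The set of maximal predictions is denoted by $\hat{\mathbb Y}^M$.

**Definition 2.** A *rule* is a vector $s\in\{-1,0,1\}^m$ with $h(s)>0$. It is *minimal* if no $z\sqsubseteq s$ other than $s$ is a rule.

We have $y+s\in\mathcal Y$ exactly when $s\sqsubseteq\mathbf 1-2y$. Hence
$$y\notin\hat{\mathbb Y}^M\iff\text{some rule satisfies }s\sqsubseteq\mathbf 1-2y\iff\text{some minimal rule does.}\tag{2}$$
The algorithm of [8] tests each of the $3^m-1$ non-zero candidates $s$.

**Example 1.** Let $m=2$, and let $\mathcal P$ be the convex hull of two distributions with gain vectors $(0.6,-0.4)$ and $(-0.4,0.6)$. The only rule is $(1,1)$, with $h(1,1)=0.2$. Thus $\hat{\mathbb Y}^M=\{(0,1),(1,0),(1,1)\}$, although neither label is decided on its own.

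**Model of computation.** We access $\mathcal P$ through a deterministic *minimiser oracle*. Given $s\in\{-1,0,1\}^m$, it returns $\mu_P$ for some $P\in\mathcal P$ attaining $h(s)$. The entries are rationals of at most $b$ bits, where $b$ is known. A call counts as one step, as in [8], and all other work is counted in bit operations on a random access machine. Algorithms may draw uniform random integers.

## 3. Skeptical inference for the Hamming loss below $3^m$

### 3.1. General case

Our main result is the following.

**Theorem 1.** *There is a randomised algorithm which, given a minimiser oracle for an arbitrary credal set on $\{0,1\}^m$, runs in time $(3-10^{-8})^m\,\mathrm{poly}(m,b)$ and outputs a set of predictions. This set always contains $\hat{\mathbb Y}^M$, and equals $\hat{\mathbb Y}^M$ with probability at least $1-2^{-m}$.*

We first look at what convexity says about minimal rules.

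**Lemma 1.** *Let $s$ be a minimal rule.*

1. *No other rule has the same support as $s$.*
2. *If $z\sqsubseteq s$, $z\neq s$, and $P$ attains $h(z)$, then $\mu_P\cdot(s-z)>0$.*

The second property is the only one needed to locate $s$, so we isolate it.

**Definition 3.** A *cut family* of dimension $k$ and size $b$ assigns to every $z\in\{-1,0,1\}^k$ having a zero entry a vector $g(z)\in\mathbb Z^k$, with entries of absolute value at most $2^b$. A vertex $x\in\{-1,1\}^k$ is a *champion* if
$$g(z)\cdot(x-z)>0\qquad\text{for all }z\sqsubseteq x,\ z\ne x .$$

No relation between the different vectors $g(z)$ is assumed. There is at most one champion, because two distinct vertices cannot both satisfy the inequality at their midpoint. Throughout the paper, $\delta=9\cdot10^{-9}$.

**Proposition 2.** *There is a randomised algorithm which, given access to a cut family of dimension $k$ and size $b$, runs in time $2^{(1-\delta)k}\,\mathrm{poly}(k,b)$ and outputs a list of vertices. If a champion exists, it is in the list with probability at least $1/5$.*

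Running this search on every support finds the minimal rules. Removing the dominated predictions one rule at a time could still cost $\sum_I2^{m-|I|}=3^m$ steps. The next lemma avoids this.

**Lemma 2.** *Let $\mathcal S\subseteq\{-1,0,1\}^m$ consist of vectors with pairwise distinct supports. The set of $x\in\{-1,1\}^m$ such that $s\sqsubseteq x$ for some $s\in\mathcal S$ can be computed in time $6^{m/2}\,\mathrm{poly}(m)$.*

These results lead to the algorithm of Theorem 1.

> **Algorithm 1: Maximal predictions under the Hamming loss**
>
> **Data:** a minimiser oracle for $\mathcal P$.
>
> 1. Start with $\mathcal S=\emptyset$.
> 2. For each non-empty $I\subseteq\{1,\dots,m\}$, extending vectors indexed by $I$ with zeros:
>    - define $g(z)$ as the oracle's answer to $z$, restricted to $I$ and multiplied by the product of its (positive) denominators;
>    - run the search of Proposition 2 on this cut family $7m$ times independently;
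>    - evaluate $h$ on all listed vertices, and if some of them are rules, add one of these to $\mathcal S$.
> 3. Using Lemma 2, output all $y\in\mathcal Y$ such that no $s\in\mathcal S$ satisfies $s\sqsubseteq\mathbf 1-2y$.

**Remark 1.** Minimisers usually come with the lower expectation at no extra cost. For the convex hull of finitely many models with rational marginals, the oracle picks a minimising model. For an imprecise probabilistic tree, backward recursion selects one endpoint of each interval, and these endpoints define a minimiser. When the intervals are rational and depend only on the position and on the previous label, a call takes polynomial time. For such chains, and for ensembles of any size, Theorem 1 therefore bounds the complete running time up to a polynomial in the input length.

**Remark 2.** The yes/no outcomes of the tests $h(s)>0$ would not suffice. Fix a ternary vector $s\ne0$ and let $\mathcal P_s=\{P:\mu_P\cdot s\ge\eta\}$. Every point of $[-1,1]^m$ is a gain vector, and no other ternary vector is a positive multiple of $s$. So for small $\eta>0$, the only rule of $\mathcal P_s$ is $s$. The set of all distributions has no rule, and only the test of $s$ tells it apart from $\mathcal P_s$. An algorithm limited to these outcomes thus needs $\Omega(3^m)$ tests, even if it is randomised.

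**Remark 3.** The Hamming loss enters only through (1). Theorem 1 also holds for every label-wise loss $\sum_i\ell_i(\hat y_i,y)$, if the oracle returns the gains $\mathbb E_P[\ell_i(0,\cdot)-\ell_i(1,\cdot)]$ of a minimiser.

### 3.2. Searching for a champion

We now describe the algorithm of Proposition 2. It builds a score that is likely to be large at the champion but has an exponentially small mean square over the cube. It then locates the large scores without visiting every vertex. We assume that $k$ exceeds a sufficiently large absolute constant; otherwise all vertices are listed.

**The tournament.** Let $x\ne x'$ be vertices, let $z=(x+x')/2$, and let $e_{i(z)}$ be the unit vector of the first zero coordinate of $z$. Put
$$\nu(x,x')=\big(2g(z)+e_{i(z)}\big)\cdot(x-z).$$
This integer is odd, and $\nu(x',x)=-\nu(x,x')$. If $x$ is a champion, then $\nu(x,x')\ge2-1>0$.

We say that $x$ *loses* to $x'$, and write $A(x,x')=1$, if $\nu(x,x')<0$. Otherwise $A(x,x')=0$. Thus
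$$A(x,x')+A(x',x)=1,\qquad\text{and a champion never loses.}\tag{3}$$

**Example 2.** In Example 1, the match between $(1,1)$ and $(1,-1)$ is decided at $z=(1,0)$. The minimiser there has gain vector $(-0.4,0.6)$, whose product with $(1,1)-z$ is positive. So $(1,-1)$ loses, without either vertex having been tested.

The next lemma concerns two teams in which every player meets every opponent. It says that, for at least one team, some weighted count of defeats is close to 1 for most players. For an undefeated player, every such count is 0. The weights may be negative.

**Lemma 3.** *Let $U$ be a finite set with the uniform distribution, and let $\lambda>0$. For $B:U\times U\to\mathbb R$ define*
$$e_\lambda(B)=\min_{\varphi:U\to\mathbb R}\ \mathbb E_u\Big(1-\mathbb E_{u'}\big[B(u,u')\varphi(u')\big]\Big)^2+\lambda\,\mathbb E_u\,\varphi(u)^2 .$$
*If $B(u,u')+B'(u',u)=1$ for all $u,u'$, then $e_\lambda(B)\,e_\lambda(B')\le\lambda$.*

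**Teams and weights.** We fix the parameters
$$r=\lfloor k/2\rfloor,\qquad Q=2^{\lfloor2\cdot10^{-8}r\rfloor},\qquad L=Q^4,\qquad\beta=b+k+1 .$$
A vertex is written $x=(u,v)$ with $u\in U=\{-1,1\}^{k-r}$ and $v\in V=\{-1,1\}^r$. The vertices sharing the same $v$ form a team.

Let $\mathcal D$ be a family of $Q^2$ subsets of $\{1,\dots,r\}$ that is closed under symmetric difference and whose non-empty members have at least $r/3$ elements. This is a binary linear code; it is constructed in the proof of Proposition 2. We write $v^\Delta$ for $v$ with the signs in $\Delta$ reversed.

Draw $u_1,\dots,u_L$ independently and uniformly from $U$. For $v\in V$, non-empty $\Delta\in\mathcal D$ and $c\in\mathbb R^L$, put
$$\Phi_{v,\Delta}(c)=\mathbb E_u\Big(1-\sum_{l=1}^Lc_l\,A\big((u,v),(u_l,v^\Delta)\big)\Big)^2+16\beta^2\|c\|^2,\tag{4}$$
where $\|\cdot\|$ is the Euclidean norm. Let $\hat\Phi_{v,\Delta}$ be the same expression with $\mathbb E_u$ replaced by the average over a second, independent sample of $Q^{14}$ uniform points of $U$. For each $v$, we choose $\Delta(v)$ and $c(v)$ so as to minimise $\hat\Phi_{v,\Delta}(c)$.

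**The score.** We next replace the outcome of a match by an unbiased estimate. This uses the classical fact that the sign function on an integer interval has Fourier coefficients of logarithmic total size.

**Lemma 4.** *One can draw, in time $\mathrm{poly}(\beta)$, a rational number $\xi$ together with a weight $w\in[0,2\beta]$, computable to any precision in polynomial time, such that*
$$\mathbb E\big[w\sin(2\pi\xi\nu)\big]=\operatorname{sign}\nu$$
*for every odd integer $\nu$ with $|\nu|<4(2^\beta-1)$.*

All values $\nu(x,x')$ lie in this range, since $|\nu(x,x')|\le k2^{b+1}+1$. Draw independent copies $(\xi_l,w_l)$ for $l\le L$, and define
$$\nu_l(u,v)=\nu\big((u,v),(u_l,v^{\Delta(v)})\big),\qquad G(u,v)=1-\sum_{l=1}^Lc_l(v)\,\frac{1-w_l\sin\big(2\pi\xi_l\nu_l(u,v)\big)}2 .\tag{5}$$

**Lemma 5.** *We always have $\beta\|c(v)\|\le1/4$ for all $v$. Moreover:*

1. *if $x^*$ is a champion, then $G(x^*)\ge1/2$ with probability at least $3/4$;*
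2. $\mathbb E\sum_xG(x)^2\le10\beta\,2^k/Q^2$.

**Evaluation by groups.** The *face* of $v$ is the pair formed by $\Delta(v)$ and the restriction of $v$ to the complement of $\Delta(v)$. There are at most $Q^22^{2r/3}$ faces.

The midpoint of $(u,v)$ and $(u_l,v^{\Delta(v)})$ depends only on $u$, $l$ and the face of $v$. So for fixed $u$ and $l$, the function $\nu_l(u,\cdot)$ is affine on the vectors having a given face, and one call to $g$ gives its coefficients. The sine of an affine function can in turn be replaced by a polynomial of low degree, however large the coefficients are.

**Lemma 6.** *Given rationals $\theta_0,\dots,\theta_r$, one can draw a multilinear polynomial $p$ in $r$ variables, of degree at most $r/200$, such that for every fixed $v\in V$*
$$\Pr\Big[\,\big|p(v)-\sin2\pi\big(\theta_0+\textstyle\sum_i\theta_iv_i\big)\big|>2^{-r/1000}\Big]\le2Q^{-6}.$$
*There are at most $2^{0.046r}$ multilinear monomials of such degree. The coefficients of $p$ are at most $e^{2\pi r}$ in absolute value, and can be computed in time $2^{0.046r}$ times a polynomial in the input length and the number of bits required.*

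For each face $F$, each $u$ and each $l$, let $p_{F,u,l}$ be the polynomial drawn for the affine function $\xi_l\nu_l(u,\cdot)$. Let $\hat p_{F,u,l}(T)$ be its coefficient on $\prod_{i\in T}v_i$.

Split the vectors $v$ having face $F$ into *groups* of size $Q$, with at most one smaller group per face. Draw independent uniform signs $\sigma(v)$. For a group $\Gamma$ of face $F$, the sum
$$S(u,\Gamma)=\sum_{v\in\Gamma}\sigma(v)\,G(u,v)$$
is approximated by
$$\tilde S(u,\Gamma)=\sum_{v\in\Gamma}\sigma(v)\Big(1-\tfrac12\sum_lc_l(v)\Big)+\sum_{l,T}\Big[\tfrac12w_l\,\hat p_{F,u,l}(T)\Big]\Big[\sum_{v\in\Gamma}\sigma(v)\,c_l(v)\prod_{i\in T}v_i\Big].\tag{6}$$
For a fixed face, the first bracket depends on $u$ but not on $\Gamma$, and the second on $\Gamma$ but not on $u$. Hence (6) is a matrix product with a small inner dimension.

> **Algorithm 2: Search for a champion**
>
> **Data:** a cut family of dimension $k$ and size $b$.
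>
> 1. Build $\mathcal D$, draw the two samples from $U$, and compute $\Delta(v)$ and $c(v)$ for all $v\in V$.
> 2. Form the groups. Draw the pairs $(\xi_l,w_l)$, the signs $\sigma(v)$ and the polynomials $p_{F,u,l}$.
> 3. Compute every $\tilde S(u,\Gamma)$ to within $1/16$ by fast rectangular matrix multiplication.
> 4. For each pair $(u,\Gamma)$ whose computed value is at least $1/4$ in absolute value, list the vertices $(u,v)$ with $v\in\Gamma$. If the list grows beyond $5200\,\beta\,2^k/Q$ vertices, stop and return the empty list.

## 4. Integer programs with small ranges

Proposition 2 makes no reference to probabilities, and it applies to general convex integer programs. Consider the problem
$$\min\{f(x):x\in C\cap X\},\qquad X=\prod_{i=1}^n\{0,\dots,d_i-1\},\tag{7}$$
where $C\subseteq\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R$ are convex. We assume a deterministic oracle which, given $z\in X$, does one of two things:

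- it states that $z\notin C$, and returns a vector $g$ with $g\cdot(x-z)>0$ for all $x\in C$;
- it states that $z\in C$, and returns $f(z)$ and a subgradient of $f$ at $z$.

All returned numbers are rationals of at most $b$ bits.

**Theorem 3.** *Let $n'$ be the number of indices with $d_i\ge3$. Given such an oracle, a randomised algorithm running in time*
$$\big(1-10^{-8}/3\big)^{n'}\,|X|\cdot\mathrm{poly}(n,b,\log|X|)$$
*returns either a point of $C\cap X$ or nothing. If $C\cap X\neq\emptyset$, it returns an optimal solution of (7) with probability at least $1-2^{-n}$.*

For an explicit linear program, the oracle returns a violated inequality or the objective vector. This gives the following.

**Corollary 4.** *Integer linear programs with rational data, $n$ variables in $\{-1,0,1\}$ and any number of constraints can be solved, with error probability at most $2^{-n}$, in time $(3-10^{-8})^n$ times a polynomial in the input length.*

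**Remark 4.** Two-valued variables cannot be included in $n'$. Let $X=\{0,1\}^n$, and let $C$ be one unknown vertex. The oracle can answer any other vertex by an inequality that removes this vertex alone, so $\Omega(2^n)$ calls are needed (compare [5]). For explicit 0-1 programs, a base below 2 would refute the randomised form of the strong exponential time hypothesis [14], since clauses are linear inequalities.

## 5. Conclusion and discussion

When lower expectations come with minimisers, the maximal predictions under the Hamming loss can be listed, with high probability, exponentially faster than by running through the $3^m$ differences. This needs no structural assumption on the credal set. The reason is that two distinct differences with the same support have a midpoint which is again a difference, and the minimiser at this midpoint shows that one of them is not a minimal rule. The same mechanism improves on enumeration for convex integer programs whose variables have three or more values.

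The result concerns the exponent only. We made no attempt to optimise the constant $10^{-8}$, and the algorithm relies on exponential memory and fast matrix multiplication, so we report no experiments. Since the maximal set may contain all $2^m$ predictions, the best possible base lies between $2$ and $3-10^{-8}$. Its value remains open, as does the existence of a deterministic algorithm with a base below 3.

## Appendix A. Proofs of the results

We use three known facts.

- **Rectangular matrix multiplication** (Coppersmith [9]; see [20] for an algorithmic account). For every fixed $\eta>0$, the product of an $N\times R$ and an $R\times N$ integer matrix with $R\le N^{0.17}$ can be computed in time $N^{2+\eta}$ times a polynomial in the bit length of the entries.
- **Hoeffding's inequality.** A sum of $r$ independent centred variables, each ranging in an interval of length 1, exceeds $t$ in absolute value with probability at most $2e^{-2t^2/r}$.
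- **The entropy bound.** For $\alpha\le1/2$, a set of size $r$ has at most $2^{H(\alpha)r}$ subsets of size at most $\alpha r$, where $H$ is the binary entropy. We use $H(1/3)<0.92$ and $H(1/200)<0.046$.

**Proof of Lemma 1.** Suppose that $s'\ne s$ is a rule with the same support, and let $z=(s+s')/2$. Then $z\sqsubseteq s$ and $z\ne s$. As $h$ is a minimum of linear functions, $h(z)\ge(h(s)+h(s'))/2>0$. This contradicts minimality.

For the second claim, minimality gives $\mu_P\cdot z=h(z)\le0$, whereas $\mu_P\cdot s\ge h(s)>0$. ∎

**Proof of Lemma 2.** Split the coordinates into two parts of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. We use a table indexed by $\{-1,1\}^{m_1}\times\{-1,0,1\}^{m_2}$.

For every $s=(s^1,s^2)\in\mathcal S$ and every $x^1\in\{-1,1\}^{m_1}$ with $s^1\sqsubseteq x^1$, mark the entry $(x^1,s^2)$. Since the supports are distinct, the number of markings is at most
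$$2^{m_2}\sum_{I\subseteq\{1,\dots,m_1\}}2^{m_1-|I|}=3^{m_1}2^{m_2}.$$

Next, for each $x^1$, scan the vectors $t\in\{-1,0,1\}^{m_2}$ by increasing support size. Mark $(x^1,t)$ if $(x^1,t')$ is marked for some $t'$ obtained from $t$ by setting one non-zero coordinate to zero. This visits $2^{m_1}3^{m_2}$ entries. By induction on the support size, $(x^1,t)$ ends up marked exactly when some $s\in\mathcal S$ satisfies $s\sqsubseteq(x^1,t)$. Both counts are $O(6^{m/2})$. ∎

**Proof of Lemma 3.** In this proof, inner products and norms are taken with respect to the uniform distribution on $U$. Write $(B\varphi)(u)=\mathbb E_{u'}B(u,u')\varphi(u')$, and let $B^*$ be the adjoint operator. The assumption says that $B'\psi=\langle\psi,1\rangle-B^*\psi$ for every $\psi$.

Let $\varphi$ attain $e=e_\lambda(B)$, and let $\rho=1-B\varphi$. Then $e=\|\rho\|^2+\lambda\|\varphi\|^2$. This is positive, because $\varphi=0$ implies $\rho=1$. The optimality condition is $B^*\rho=\lambda\varphi$, and therefore
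$$\langle\rho,1\rangle=\langle\rho,\rho+B\varphi\rangle=\|\rho\|^2+\lambda\|\varphi\|^2=e .$$

We use the normalised residual $\psi=\rho/e$ as weights for the other team. Since $\langle\psi,1\rangle=1$, we get $1-B'\psi=B^*\psi=\lambda\varphi/e$. Hence
$$e_\lambda(B')\le\frac{\lambda^2\|\varphi\|^2+\lambda\|\rho\|^2}{e^2}=\frac\lambda e .\qquad∎$$

**Proof of Lemma 4.** Let $M=2^\beta-1$ and $\vartheta_j=\pi(2j-1)/(4M)$. For odd $\nu>0$,
$$\frac{\sin\nu\vartheta}{\sin\vartheta}=\sum_{|q|\le(\nu-1)/2}e^{2\mathrm iq\vartheta}.$$
We have $\sum_{j=1}^{2M}e^{2\mathrm iq\vartheta_j}=0$ for $0<|q|<2M$. So for $\nu<4M$, the left-hand side sums to $2M$ over $\vartheta_1,\dots,\vartheta_{2M}$. It is invariant under $\vartheta\mapsto\pi-\vartheta$, which exchanges $\vartheta_j$ and $\vartheta_{2M+1-j}$, and it is odd in $\nu$. Thus, for odd $\nu$ with $|\nu|<4M$,
$$\operatorname{sign}\nu=\sum_{j=1}^M\frac{\sin\nu\vartheta_j}{M\sin\vartheta_j}.$$

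Choose $a$ uniformly in $\{0,\dots,\beta-1\}$, and then $j$ uniformly in $\{2^a,\dots,2^{a+1}-1\}$. Each $j\le M$ is obtained with some probability $\kappa_j\ge1/(\beta j)$. Put
$$\xi=\frac{2j-1}{8M},\qquad w=\frac1{\kappa_jM\sin\vartheta_j}.$$
Then $2\pi\xi=\vartheta_j$, so the expectation is as claimed. Finally $\sin\vartheta_j\ge2\vartheta_j/\pi\ge j/(2M)$, which gives $0\le w\le2\beta$. ∎

**Proof of Lemma 5.** The choice $c=0$ gives the value 1 to both $\Phi_{v,\Delta}$ and $\hat\Phi_{v,\Delta}$. So every minimiser of either function satisfies $16\beta^2\|c\|^2\le1$. In particular $\beta\|c(v)\|\le1/4$.

Condition on the two samples from $U$. By Lemma 4, the $L$ fractions in (5) are independent, have variance at most $\beta^2$, and have means $A((u,v),(u_l,v^{\Delta(v)}))$. Hence, conditionally,
$$\mathbb E\,G(u,v)=1-\sum_lc_l(v)\,A\big((u,v),(u_l,v^{\Delta(v)})\big),\qquad\operatorname{Var}G(u,v)\le\beta^2\|c(v)\|^2\le\tfrac1{16}.\tag{8}$$
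At a champion the mean is 1, by (3). Chebyshev's inequality then gives the first claim.

By (4) and (8), the conditional expectation of $G(u,v)^2$, averaged over $u$, is at most $\Phi_{v,\Delta(v)}(c(v))$. For the second claim, it remains to show that the expectation of this quantity, averaged over $v$, is at most $10\beta/Q^2$. We proceed in three steps.

*Step 1: almost every team has good weights.* Let $\lambda=17\beta^2/L$. For $v\ne v'$, put $B_{v,v'}(u,u')=A((u,v),(u',v'))$, and let
$$\varepsilon(v)=\min_{\emptyset\ne\Delta\in\mathcal D}e_\lambda\big(B_{v,v^\Delta}\big)\le1 .$$
The sets $\{v^\Delta:\Delta\in\mathcal D\}$ partition $V$ into classes of size $Q^2$. If $v\ne v'$ are in the same class, then (3) and Lemma 3 give $\varepsilon(v)\varepsilon(v')\le\lambda$. So each class contains at most one $v$ with $\varepsilon(v)>\sqrt\lambda$. The average of $\varepsilon(v)$ over $V$ is therefore at most
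$$Q^{-2}+\sqrt\lambda\le(1+5\beta)/Q^2 .$$

*Step 2: $L$ sampled opponents suffice.* Fix $v$, and let $\Delta$ and $\varphi$ attain $\varepsilon(v)$. They do not depend on the samples. Take $c_l=\varphi(u_l)/L$.

For fixed $u$, the sum $\sum_lc_lB_{v,v^\Delta}(u,u_l)$ has mean $\mathbb E_{u'}[B_{v,v^\Delta}(u,u')\varphi(u')]$ and variance at most $\mathbb E\varphi^2/L$. Also $\mathbb E\|c\|^2=\mathbb E\varphi^2/L$. Since $1+16\beta^2\le17\beta^2$, we obtain
$$\mathbb E\min_{\Delta,c}\Phi_{v,\Delta}(c)\le\varepsilon(v).$$

*Step 3: the empirical minimiser is nearly optimal.* Fix $v$ and $u_1,\dots,u_L$. For each $\Delta$, consider the 0-1 vector
$$\big(1,\,B_{v,v^\Delta}(u,u_1),\dots,B_{v,v^\Delta}(u,u_L)\big).$$
Let $\Sigma_\Delta$ be its second-moment matrix for uniform $u$, and let $\hat\Sigma_\Delta$ be the empirical version on the second sample. Let $\tau_\Delta$ be the Frobenius norm of $\Sigma_\Delta-\hat\Sigma_\Delta$.

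Each entry of $\hat\Sigma_\Delta$ is an unbiased estimate with variance at most $1/(4Q^{14})$. Thus $\mathbb E\tau_\Delta^2\le(L+1)^2/(4Q^{14})\le Q^{-6}$, and
$$\mathbb E\max_\Delta\tau_\Delta\le\big(Q^2\cdot Q^{-6}\big)^{1/2}=Q^{-2}.$$
The difference $\Phi_{v,\Delta}(c)-\hat\Phi_{v,\Delta}(c)$ is the quadratic form of $\Sigma_\Delta-\hat\Sigma_\Delta$ at $(1,-c)$. It is therefore at most $2\tau_\Delta$ in absolute value when $\|c\|\le1$, which holds for all the minimisers involved. Hence
$$\Phi_{v,\Delta(v)}(c(v))\le\min_{\Delta,c}\Phi_{v,\Delta}(c)+4\max_\Delta\tau_\Delta .$$

Together, the three steps bound the required average by $(1+5\beta+4)/Q^2\le10\beta/Q^2$. ∎

**Proof of Lemma 6.** For each $i\ge1$ independently, round $\theta_i$ at random to a neighbouring integer $n_i$ with $\mathbb En_i=\theta_i$. Put $\alpha_i=\theta_i-n_i$ and $t(v)=\sum_i\alpha_iv_i$. As $\sum_in_iv_i$ is an integer,
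$$\sin2\pi\Big(\theta_0+\sum_i\theta_iv_i\Big)=\sin2\pi\big(\theta_0+t(v)\big).$$

Let $D=\lceil r/200\rceil$. For fixed $v$, the terms $\alpha_iv_i$ are independent and centred, and each ranges in an interval of length 1. By Hoeffding's inequality,
$$\Pr\big[|t(v)|>D/20\big]\le2e^{-D^2/(200r)}\le2e^{-1.25\cdot10^{-7}r}\le2Q^{-6},$$
where the last step uses $Q^6\le2^{1.2\cdot10^{-7}r}$.

Take the Taylor polynomial of degree $D-1$ at 0 of the function $t\mapsto\sin2\pi(\theta_0+t)$. Substitute $t(v)$ for $t$ and reduce using $v_i^2=1$; this defines $p$. Its degree is at most $D-1<r/200$. When $|t(v)|\le D/20$, the error is at most
$$\frac{(2\pi D/20)^D}{D!}\le\Big(\frac{2\pi e}{20}\Big)^D\le2^{-D/5}\le2^{-r/1000}.$$

The number of monomials follows from the entropy bound. Since $|\alpha_i|\le1$, the absolute values of the coefficients sum to at most $\sum_j(2\pi r)^j/j!=e^{2\pi r}$. Horner's rule computes them with $D$ multiplications by a linear form, each of which costs $O(r)$ operations per monomial. ∎

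**Proof of Proposition 2.** We analyse Algorithm 2.

*Accuracy.* Call a pair $(u,\Gamma)$ *bad* if, for some $l\le L$ and some $v\in\Gamma$, the corresponding polynomial of Lemma 6 errs by more than $2^{-r/1000}$. Each pair is bad with probability at most $QL\cdot2Q^{-6}=2/Q$.

If the pair is not bad, then Lemma 5 and the Cauchy–Schwarz inequality give
$$|S(u,\Gamma)-\tilde S(u,\Gamma)|\le\sum_{v\in\Gamma}\beta\sqrt L\,\|c(v)\|\,2^{-r/1000}\le Q^32^{-r/1000}\le\tfrac1{16}.$$
The value computed in Step 3 is then within $1/8$ of $S(u,\Gamma)$.

*Length of the list.* A pair selected in Step 4 is either bad or satisfies $|S(u,\Gamma)|\ge1/8$. Bad pairs contribute at most $2\cdot2^k/Q$ vertices in expectation.

The signs $\sigma(v)$ are independent of $G$ and of the groups. So by Lemma 5,
$$\mathbb E\sum_{u,\Gamma}S(u,\Gamma)^2=\mathbb E\sum_xG(x)^2\le10\beta\,2^k/Q^2 .$$
The expected number of pairs with $|S(u,\Gamma)|\ge1/8$ is thus at most $640\beta\,2^k/Q^2$, and each contributes at most $Q$ vertices. The full list has expected length at most $650\beta\,2^k/Q$. By Markov's inequality, Step 4 stops early with probability at most $1/8$.

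*Finding the champion.* Let $x^*=(u^*,v^*)$ be a champion, and let $\Gamma^*$ be the group of $v^*$. By Lemma 5, $G(x^*)\ge1/2$ with probability at least $3/4$. Whatever the other signs are, at least one of the two values of $\sigma(v^*)$ gives $|S(u^*,\Gamma^*)|\ge|G(x^*)|$. So $|S(u^*,\Gamma^*)|\ge1/2$ with probability at least $3/8$.

In that event, $x^*$ is listed unless $(u^*,\Gamma^*)$ is bad or Step 4 stops early. The success probability is therefore at least $3/8-2/Q-1/8\ge1/5$.

*Cost of Steps 1 and 2.* From now on we omit factors $\mathrm{poly}(k,b)$.

The family $\mathcal D$ is built by the Gilbert–Varshamov argument, starting from $\{\emptyset\}$. While it has fewer than $Q^2$ members, at most $Q^22^{0.92r}<2^r$ subsets lie within distance $r/3$ of a member. We find any other subset by exhaustive search and add its symmetric differences with all members. This doubles the family and preserves the required properties. The cost is $2^rQ^2$.

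For each $v$ and $\Delta$, the quadratic function $\hat\Phi_{v,\Delta}$ is assembled in time $L^2Q^{14}=Q^{22}$. It is minimised exactly by solving a linear system of order $L$, which takes $L^5=Q^{20}$ bit operations by fraction-free elimination. Step 1 thus costs at most $2^rQ^{24}$.

Let $R$ be the inner dimension of the product (6), including one index for its first term. Then
$$R\le1+L\,2^{0.046r}\le2^{0.05r}.$$
Drawing the polynomials and building the left matrices of all faces costs $Q^22^{2r/3}\cdot2^{k-r}R$. Building the right matrices costs $2^rR$. All entries are bounded by $\beta\,2^{O(k)}$. Rounding them to $\mathrm{poly}(k,b)$ binary digits therefore changes each entry of the product by at most $1/16$, and after scaling we may treat them as integers. All the costs so far are below $2^{0.9k}$.

*Cost of Steps 3 and 4.* Let $N=2^{\lceil0.3r\rceil}$. Then $R\le N^{0.17}$, and $N$ divides $2^{k-r}$. For each face, pad the number of groups up to a multiple of $N$. The total number of columns over all faces is then at most
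$$2^r/Q+Q^22^{2r/3}(N+1)\le2\cdot2^r/Q .$$

Cut each product into blocks of size $N\times N$, and compute each block by rectangular matrix multiplication with $\eta=10^{-9}$. The total cost is $O(N^\eta\,2^k/Q)$, which also covers Step 4. Since $Q\ge2^{10^{-8}k}/4$ and $N^\eta\le2^{10^{-9}k}$, this is $O(2^{(1-\delta)k})$. ∎

**Proof of Theorem 1.** Only rules enter $\mathcal S$ in Algorithm 1. By (2), no maximal prediction is ever removed.

Let $s$ be a minimal rule with support $I$. By the second part of Lemma 1, $s$ is a champion of the cut family built for $I$, which has size $O(mb)$. So it is missed by all $7m$ searches with probability at most $(4/5)^{7m}\le4^{-m}$. If it is listed, then it is added to $\mathcal S$, because it is the only rule with support $I$.

By the first part of Lemma 1, there are at most $2^m$ minimal rules. With probability at least $1-2^{-m}$, all of them are in $\mathcal S$, and the output then equals $\hat{\mathbb Y}^M$ by (2).

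Up to a factor $\mathrm{poly}(m,b)$, the searches and the tests of their lists cost
$$\sum_{k=0}^m\binom mk2^{(1-\delta)k}=\big(1+2^{1-\delta}\big)^m\le\big(3-10^{-8}\big)^m,$$
because $2^{1-\delta}<2-1.2\cdot10^{-8}$. The members of $\mathcal S$ have distinct supports, so Lemma 2 applies to the last step, and $\sqrt6<2.45$. ∎

**Proof of Theorem 3.** Partition each range $\{0,\dots,d_i-1\}$ into pairs of the form $\{a,a+2\}$ and singletons. Each block of four consecutive values gives two pairs, and a remainder of three values gives one more. When $d_i\ge3$, the number $p_i$ of pairs is at least $d_i/3$.

The products of these parts partition $X$ into cells. A cell that uses $k$ pairs is a translate of $\{-1,1\}^k$, with the other coordinates fixed. The same translate of $\{-1,0,1\}^k$ lies in $X$, so the oracle can be called on it.

We define the cut family of a cell as follows. At $z\notin C$ we take the separating vector, and at $z\in C$ the negative of the subgradient. In both cases we restrict to the $k$ paired coordinates and clear denominators. We run the search of Proposition 2 on each cell $4n$ times, and call the oracle on every listed point. A cell with $k=0$ is a single point and is tested directly. We return the best feasible point on which the oracle was ever called, if there is one.

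Let $x^*$ be an optimal solution, and consider its cell. The champion inequality for $x^*$ holds at every $z\notin C$. It also holds at every $z\in C$ that is not optimal, since a subgradient $\gamma$ at $z$ satisfies
$$-\gamma\cdot(x^*-z)\ge f(z)-f(x^*)>0 .$$

For the analysis only, replace the cut at each optimal $z\neq x^*$ by $x^*-z$. Then $x^*$ is a champion of the modified family. With the same random choices, the real and modified searches coincide until the oracle is called on an optimal point. So whenever the modified search lists $x^*$, the real algorithm calls the oracle on some optimal point. The failure probability is at most $(4/5)^{4n}\le2^{-n}$.

Up to polynomial factors, the total time over all cells is
$$\prod_{i=1}^n\big(d_i-2p_i+2^{1-\delta}p_i\big)\le\prod_{i=1}^n\big(d_i-10^{-8}p_i\big)\le\big(1-10^{-8}/3\big)^{n'}\,|X| .\qquad∎$$
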